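# Implicit Bias of Mirror Descent in Homogeneous Neural Networks: Every Degree, Finite Step Sizes, and Convergence in Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the directions that mirror flow and mirror descent select when they train a homogeneous network on separable data. Jacobs and Montúfar showed that, for smoothed $\ell_p$ potentials with $p\ge2$, the limit directions of mirror flow are KKT points of a max-margin problem. They left lower degrees and finite learning rates open. We prove three results. (1) The KKT property holds in every degree when the horizon norm of the potential is *rigid*, as all $\ell_p$ and Schatten norms with $1<p<\infty$ are. (2) For definable networks, including ReLU networks, it holds in the late phase of deterministic and stochastic mirror descent, for any constant step size and any potential with a rigid horizon. (3) For definable networks and a broad class of potentials, not necessarily separable, mirror flow converges to a single KKT direction. Two examples show that without rigidity every limit direction can violate the KKT conditions.

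## 1 Introduction

An overparameterized classifier can fit its training data in many ways, and the optimizer decides which one is returned. For gradient flow on homogeneous networks this choice is well understood. Once the data are separated, the parameters diverge and their limit directions are KKT points of the Euclidean max-margin problem [LL20]. For definable networks there is only one limit direction [JT20].

Mirror flow instead moves the dual variable $z=\nabla R(\theta)$ of a convex potential $R$ along the negative gradient. For linear models it maximizes the margin in the *horizon norm*, which records the shape of $R$ at infinity [SGAA23, PDF24]. Jacobs and Montúfar [JM26] carried this over to homogeneous networks. Their main result, Theorem 4.7, covers $R=\frac1p\|\theta\|_p^p+\frac\lambda2\|\theta\|_2^2$ with $p\ge2$. Its proof concerns limit points of the direction (their Theorem G.2). It bounds the KKT residual through the Hessian of $R$, which requires the degree $\alpha$ of $R$ to be at least $2$. They treat the hyperbolic entropy by a reparameterization, and they ask about $\alpha<2$ and about finite learning rates.

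We address both questions without estimating the residual. Rescaling the dual trajectory produces a limiting flow that depends on $R$ only through its horizon norm, so the degree and the step size disappear. To obtain a single limit direction, we show that the main hypothesis of [JM26] is a convexity condition, under which the normalized parameters follow a mirror flow of their own.

**Main contributions.**

- **Every degree.** Theorem 4.2 extends Theorem 4.7 of [JM26] to all $\alpha\ge1$ and all rigid horizons, under the same assumptions on the network.
- **Finite step sizes.** Theorem 4.3 covers deterministic and stochastic mirror descent on nonsmooth definable networks. It assumes no degree, Hessian bound or separability for $R$.
- **Convergence in direction.** Theorem 4.5 gives a single limit direction for the flow, and for mirror descent on smooth networks.
- **Limits of the theory.** Rigidity cannot be replaced by strict convexity and smoothness (Proposition 5.1). For the hyperbolic entropy, homogeneity and smoothness of the model do not suffice (Proposition 5.2).

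**Related work.**

- **Margin maximization.** The soft margin is due to [LL20], and its mirror version to [JM26]. Steepest descent and its momentum variants, which are different dynamics, are studied in [TGKV24, GV26]. Reading off the KKT conditions from a time average of gradients is an argument we take from [PDF24].
- **Discrete dynamics.** Schechtman and Schreuder [SS25] prove the KKT property for Euclidean stochastic subgradient descent, on the event that the normalized margin stays bounded away from zero. Like them, we use the differential inclusion method [BHS05, DDKL20]. Here the limiting primal curve is not known to be absolutely continuous, and we derive the persistence of the margin from a condition on one iterate.
- **Convergence in direction.** We adapt Kurdyka's argument [K98], as [JT20] did for gradient flow. Do, Jentzen and Kuckuck [DJK26a, DJK26b] prove finite spherical length and non-oscillation for gradient flows of definable $C^1$ functions. Such Euclidean results reach mirror flows that a change of variables makes Euclidean, for instance the hyperbolic entropy through $\theta=u\odot v$. Our argument needs no such change of variables and allows nonsmooth networks.

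## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\partial^\circ$ for the Clarke subdifferential. Other norms need not be symmetric. The dual of a norm $\phi$ is $\phi_*(z)=\max_{\phi(v)\le1}\langle z,v\rangle$. An *arc* is a locally absolutely continuous curve. Assumptions 2.1 and 2.3 hold throughout.

**Network and loss.** For data $(x_i,y_i)_{i\le K}$ and parameters $\theta\in\mathbb R^n$, put
$$q_i(\theta)=y_if(\theta,x_i),\qquad q_{\min}=\min_iq_i,\qquad \mathcal L=\sum_ie^{-q_i},\qquad \pi_i=e^{-q_i}/\mathcal L .$$

**Assumption 2.1.** Each $q_i$ is locally Lipschitz and positively homogeneous of degree $L>0$. Along every arc $v$, for a.e. $t$, we have $\frac d{dt}q_i(v_t)=\langle h,\dot v_t\rangle$ for all $h\in\partial^\circ q_i(v_t)$.

By [LL20, Theorem B.2], $\partial^\circ q_i(c\theta)=c^{L-1}\partial^\circ q_i(\theta)$ for $c>0$, and Euler's identity $\langle h,\theta\rangle=Lq_i(\theta)$ holds for $h\in\partial^\circ q_i(\theta)$. Let
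$$G(v)=\operatorname{conv}\bigcup_{i:\,q_i(v)=q_{\min}(v)}\partial^\circ q_i(v).$$

**Lemma 2.2.** (a) Along every arc $v$, for a.e. $t$, $\frac d{dt}q_{\min}(v_t)=\langle g,\dot v_t\rangle$ for all $g\in G(v_t)$.

(b) If $v_k\to v$, $c_k\to\infty$ and $g_k\in\sum_i\pi_i(c_kv_k)\,\partial^\circ q_i(v_k)$, then $\operatorname{dist}(g_k,G(v))\to0$.

*Proof.* (a) The nonnegative function $(q_i-q_{\min})(v_t)$ has derivative zero wherever it vanishes and is differentiable. (b) The weights of the indices with $q_i(v)>q_{\min}(v)$ tend to zero, and $\partial^\circ q_i$ is locally bounded with closed graph. ∎

**Mirror flow and mirror descent.**

**Assumption 2.3.** $R:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex, and $R(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$.

The conjugate $Q=R^*$ then has the same properties, and $\nabla R$ is a homeomorphism with inverse $\nabla Q$. We always write $z=\nabla R(\theta)$. A *mirror flow* is a pair of arcs $(\theta_t,z_t)_{t\ge0}$ with
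$$\dot z_t\in\sum_ie^{-q_i(\theta_t)}\,\partial^\circ q_i(\theta_t)\quad\text{a.e.}\tag{1}$$
The right side contains $-\partial^\circ\mathcal L(\theta_t)$. *Mirror descent* with step size $\eta>0$ is
$$z_{k+1}=z_k+\eta\sum_ib_{k,i}\,e^{-q_i(\theta_k)}h_{k,i},\qquad h_{k,i}\in\partial^\circ q_i(\theta_k).\tag{2}$$
The full-batch method has $b_{k,i}=1$. In the stochastic method, the $h_{k,i}$ are determined by the past, and the weights $b_{k,i}\in[0,K]$ have conditional mean $1$. This includes uniformly sampled minibatches.

**Horizon and margin.**

**Definition 2.4.** A norm $\phi$ is a *horizon* of $R$ if $\langle z,\theta\rangle/(\phi_*(z)\phi(\theta))\to1$ as $|\theta|\to\infty$. The direction of $\theta\ne0$ is $\hat\theta=\theta/\phi(\theta)$, and its margin is $\gamma(\theta)=q_{\min}(\hat\theta)$.

The point $\theta$ maximizes $\langle z,\cdot\rangle$ over $\{R\le R(\theta)\}$. So $\phi$ is a horizon whenever the rescaled sublevel sets of $R$ converge to its unit ball, which is the definition in [PDF24].

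**Definition 2.5.** A vector $v$ is a *KKT direction* if $\phi(v)=1$, $q_{\min}(v)>0$, and $\langle g,v\rangle=\phi_*(g)$ for some $g\in G(v)$.

The last condition says that a positive multiple of $g$ lies in $\partial\phi(v)$. By homogeneity, this means that $v/q_{\min}(v)^{1/L}$ is a KKT point of
$$\min_\theta\ \tfrac12\phi(\theta)^2\quad\text{subject to}\quad q_i(\theta)\ge1\ \text{ for all } i.$$

**Definability.** "Definable" refers to a fixed o-minimal expansion of the real field that contains the exponential function. Networks with piecewise polynomial activations are definable. We use the following standard facts [DM96].

- The domain of a definable map splits into finitely many definable $C^2$ submanifolds, called cells, on each of which the map is $C^2$.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$ and monotone on each interval of a finite partition. In particular, the derivative of a bounded definable curve is integrable.
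- A definable set has finitely many components, each connected by definable paths.

## 3 Normalized mirror flow

For $\alpha\ge1$ define the following functions of $z$:
$$\rho=(\alpha Q)^{1/\alpha},\qquad \Psi=\begin{cases}\rho^{\alpha-1}/(\alpha-1),&\alpha>1,\\ \log\rho,&\alpha=1.\end{cases}$$

**Assumption 3.1.** For some $\alpha\ge1$, called the degree, $Q\ge0$ (with $Q>0$ if $\alpha=1$) and $\Psi$ is convex and Lipschitz.

Where $\theta\ne0$ we have $Q>0$, and the normalized parameter is a gradient:
$$w:=\theta/\rho=\nabla\Psi(z).$$
If $\nabla^2R\succ0$, then $\rho\nabla^2\Psi=(\nabla^2R)^{-1}-\theta\theta^\top/(\alpha Q)$. This matrix is positive semidefinite exactly when
$$\langle\theta,\nabla^2R(\theta)\theta\rangle\le\alpha Q(z).\tag{3}$$
This is the inequality in Assumption 4.4 of [JM26]. The Lipschitz condition says that $|\theta|\le C\rho$.

Put $\varepsilon=\rho^{-L}$, $\beta=\rho^{1-\alpha}$ and $\tilde G(z)=\sum_i\pi_i(\theta)\,\partial^\circ q_i(w)$. The soft margin of [JM26] is $\tilde\gamma=\varepsilon\log(1/\mathcal L)$. It satisfies $\tilde\gamma\le q_{\min}(w)\le\tilde\gamma+\varepsilon\log K$.

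**Lemma 3.2.** Let Assumption 3.1 hold.

(a) $R$ has a horizon $\phi$ with $\phi(w)\le1$ and $\phi(w)\to1$ as $|\theta|\to\infty$.

(b) Let $(\theta,z)$ be any pair of arcs with $\theta\neq0$. Almost everywhere, for all $g\in\tilde G(z)$,
$$\dot{\tilde\gamma}=\langle g,\dot w\rangle-\mathsf H\,\dot\varepsilon,\qquad \dot\varepsilon=-L\varepsilon\beta\langle w,\dot z\rangle,\qquad\langle\dot z,\dot w\rangle\ge0,\tag{4}$$
where $\mathsf H=-\sum_i\pi_i\log\pi_i\in[0,\log K]$.

The proof is in Appendix A. Under Assumption 3.1 we always use this horizon. By (a), it is the function $\phi_\alpha$ of [JM26].

After a time change, (1) reads $\dot z\in\tilde G(z)$ with $w=\nabla\Psi(z)$. This is a mirror ascent on the soft margin inside the unit ball of $\phi$. The gain in margin from moving $w$ is $\langle\dot z,\dot w\rangle$. The next definition asks that, at the horizon, the direction cannot move without such a gain.

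**Definition 3.3.** Let $\phi$ be a definable norm with strictly convex unit ball, so that $J=\nabla\phi_*$ is continuous on $\mathbb R^n\setminus\{0\}$. We call $\phi$ *rigid* if, whenever $\xi\neq0$ and $v=J(\xi)$ are Lipschitz curves with $\langle\dot\xi,\dot v\rangle=0$ a.e., the curve $v$ is constant.

**Mirror potentials.** Let $\sigma_j$ denote either the absolute entries of $\theta$ or the singular values of the weight matrices, and put $\|\theta\|_p=(\sum_j\sigma_j^p)^{1/p}$. In both readings $\|\cdot\|_p$ is rigid for $1<p<\infty$. The potentials in Table 1 satisfy Assumption 3.1 after a constant is subtracted, which does not affect the dynamics. Appendix B proves these claims.

*Table 1: Examples, with $\lambda>0$. Horizons are given up to a constant factor.*

| Row | $R(\theta)$ | Range | Degree | Horizon |
|---|---|---|---|---|
| 1 | $\frac1\alpha\Vert\theta\Vert_p^\alpha$ | $1<p,\alpha<\infty$ | $\alpha$ | $\Vert\cdot\Vert_p$ |
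| 2 | $\frac1p\Vert\theta\Vert_p^p+\frac\lambda2\Vert\theta\Vert_2^2$ | $p\ge2$ | $p$ | $\Vert\cdot\Vert_p$ |
| 3 | $\frac1p\sum_j(\sigma_j^2+\lambda)^{p/2}$ | $1<p<2$ | $p$ | $\Vert\cdot\Vert_p$ |
| 4 | $\sum_j\big(\theta_j\operatorname{arcsinh}(\theta_j/\sqrt\lambda)-\sqrt{\theta_j^2+\lambda}\big)$ | hyperbolic entropy | $1$ | $\ell_1$ |

Degree one is compatible with rigidity. For example, $Q=\cosh\phi_*$ gives $\Psi=\log\cosh\phi_*$ and has horizon $\phi=\|\cdot\|_p$.

## 4 Late-phase behavior and max-margin directions

**Growth of the norm.**

**Theorem 4.1.** Let Assumption 3.1 hold, and let a mirror flow satisfy $\mathcal L(\theta_{t_0})<1$. Then $\tilde\gamma$ is nondecreasing after $t_0$, and $\tilde\gamma$ and $\gamma$ converge to the same limit $\gamma_\infty>0$. Moreover,
$$\phi(\theta_t)^L\sim\frac{\log t}{\gamma_\infty},\qquad\mathcal L(\theta_t)=t^{-1+o(1)}.$$

The proof is in Appendix A. Monotonicity of $\tilde\gamma$ is Theorem 4.5 of [JM26]. Their Theorem 4.6 gives $\rho^L=\Theta(\log t)$ for $\alpha\le2$, and only $\rho^L=\Omega(\log t)$ for $\alpha>2$.

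**Implicit bias in every degree.** The next three results share one conclusion:

> **(★)** $|\theta|\to\infty$, the margin $\gamma(\theta)$ converges to a positive limit, and every limit point of $\hat\theta$ is a KKT direction.

**Theorem 4.2.** Let Assumption 3.1 hold with any $\alpha\ge1$, and let the horizon be rigid. Then every mirror flow with $\mathcal L(\theta_{t_0})<1$ for some $t_0$ satisfies (★).

*Proof sketch.* Rescaled pieces of the dual trajectory converge to solutions of $\dot\xi\in G(J(\xi))$ with constant margin. Rigidity forces $J(\xi)$ to be constant, and a time average of $\dot\xi$ gives the KKT condition. The full proof is in Appendix C.

Theorem 4.2 covers rows 1–3 of Table 1. The limit-point result behind Theorem 4.7 of [JM26] is the entrywise case of row 2, together with row 1 for $\alpha=p\ge2$.

**Finite step sizes and general potentials.** For definable networks, Assumption 3.1 is not needed.

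**Theorem 4.3.** Let the $q_i$ be definable and let $R$ have a rigid horizon. For all $\gamma_0,\eta_0,\delta>0$ there is $r_0$ with the following property. If $\gamma(\theta_0)\ge\gamma_0$ and $|\theta_0|\ge r_0$, then (★) holds for mirror flow and for full-batch mirror descent with any $\eta\le\eta_0$. For stochastic mirror descent with $\eta\le\eta_0$, it holds with probability at least $1-\delta$.

*Proof sketch.* The same limiting flow appears. KKT directions have only finitely many margins, and any other margin level is a barrier for large iterates. The full proof is in Appendix C.

The theorem can be applied at the first iterate that meets its hypothesis. So, for any step size, (★) holds almost surely on the event that some subsequence of iterates diverges with margin bounded below by a positive constant. The theorem allows potentials such as $\cosh\|\theta\|_p$ and $\sum_j|\theta_j|^p\log(1+|\theta_j|)$. For small steps, the usual separation hypothesis suffices.

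**Corollary 4.4.** In the setting of Theorem 4.3, let Assumption 3.1 hold and let $\nabla Q$ be locally Lipschitz. If $\mathcal L(\theta_0)<1$, then full-batch mirror descent satisfies (★) for all sufficiently small $\eta$.

**Convergence in direction.** We use two further conditions on the potential.

- **(E)** For some $c>0$, $\alpha R(\theta)-\langle\theta,\nabla R(\theta)\rangle=O(|\theta|^{\alpha-c})$ as $|\theta|\to\infty$.
- **(C)** $R-\nu^\alpha$ is locally convex outside a bounded set, for some norm $\nu$ that is $C^2$ off the origin and has a strictly convex unit ball.

**Theorem 4.5.** Let $R$ and the $q_i$ be definable. Suppose that $R$ satisfies Assumption 3.1 with $\alpha>1$ together with (E) and (C), or that $R$ is the hyperbolic entropy.

(a) For every mirror flow with $\mathcal L(\theta_{t_0})<1$, the direction $\hat\theta_t$ converges to a KKT direction.

(b) Suppose also that the $q_i$ have locally Lipschitz gradients off the origin. Suppose that $\nabla Q$ is locally Lipschitz, with local constant at $z$ bounded by a polynomial in $|\theta|$. Then the same conclusion holds for every full-batch mirror descent sequence with $|\theta_k|\to\infty$ and $\liminf\gamma(\theta_k)>0$.

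*Proof sketch.* We measure length by $\int\sqrt{\beta\langle\dot z,\dot w\rangle}$. Definable curves going to infinity have finite length. Comparison with a definable curve of nearly minimal slope transfers this to the trajectory, and finite length forces $w$ to converge. The full proof is in Appendix D.

Part (a) applies to every potential in Table 1. The condition on $\nabla Q$ in (b) holds in rows 2–4, and in row 1 when $p,\alpha\le2$.

## 5 Two counterexamples

Both examples use one data point with label $+1$, so that $q_1=f$. They are proved in Appendix E.

**Proposition 5.1.** There are a semialgebraic norm $\phi$ on $\mathbb R^4$, with $R=\frac12\phi^2$ differentiable and strictly convex, and a homogeneous quartic polynomial $f$ with the following property. Some mirror flow with $\mathcal L<1$ circles a closed curve of directions forever, and none of these is a KKT direction.

This potential satisfies Assumption 3.1 and (E). So rigidity cannot be weakened to strict convexity in Theorems 4.2 and 4.3, and (C) cannot be dropped from Theorem 4.5.

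**Proposition 5.2.** For the hyperbolic entropy on $\mathbb R^5$ there are a $2$-homogeneous $f\in C^1(\mathbb R^5)$ and a mirror flow with $\mathcal L<1$ none of whose limit directions is a KKT direction for $\ell_1$.

Thus Corollary 4.8 of [JM26] needs more than their abstract assumptions on $f$. The reason is that the KKT conditions for $\theta=u\odot v$ do not bound the gradient at vanishing coordinates, whereas those for $\ell_1$ do. Theorem 4.5(a) shows that the corollary is true for definable networks, including the ReLU networks they consider.

## 6 Conclusion and future work

The max-margin description of mirror flow is governed by the shape of the horizon norm. For rigid horizons it holds in every degree, and for definable networks it survives finite step sizes and minibatch noise.

Several questions remain. The radius $r_0$ in Theorem 4.3 comes from compactness and is not explicit. For discrete steps on nonsmooth networks we identify all limit directions, but we do not prove that there is only one. The $\ell_\infty$ and nuclear horizons are not covered.

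## Appendix A. Proofs of Lemma 3.2 and Theorem 4.1

*Proof of Lemma 3.2.* (a) The function $\Psi$ is convex and Lipschitz and tends to infinity. Hence $\Psi(t\zeta)/t$ converges as $t\to\infty$, uniformly on $|\zeta|=1$, to a norm. Call this norm $\phi_*$ and its dual $\phi$.

Consider the inequality $\Psi(t\zeta)\ge\Psi(z)+\langle w,t\zeta-z\rangle$. Letting $t\to\infty$ gives $\langle w,\zeta\rangle\le\phi_*(\zeta)$ for all $\zeta$, that is, $\phi(w)\le1$. Taking $t=0$ gives
$$1\ge\phi(w)\ge\frac{\langle z,w\rangle}{\phi_*(z)}\ge\frac{\Psi(z)-\Psi(0)}{\phi_*(z)}\longrightarrow1\qquad(|z|\to\infty).$$

(b) Apply the chain rule to $\tilde\gamma=-\varepsilon\log\sum_ie^{-q_i(w)/\varepsilon}$. Its partial derivatives with respect to $q_i(w)$ and $\varepsilon$ are $\pi_i$ and $-\mathsf H$. The second identity follows from $\dot\rho=\rho^{1-\alpha}\langle\theta,\dot z\rangle$. The inequality is monotonicity of $\nabla\Psi$. ∎

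*Proof of Theorem 4.1.* Monotonicity of $\nabla R$ gives $\dot{\mathcal L}=-\langle\dot z,\dot\theta\rangle\le0$. After $t_0$ we therefore have $\mathcal L<1$, $\theta\ne0$ and $\tilde\gamma>0$.

By homogeneity, $\dot z=\mathcal L\rho^{L-1}g$ with $g\in\tilde G(z)$. Euler's identity gives $\langle w,g\rangle\ge Lq_{\min}(w)\ge L\tilde\gamma>0$. So (4) yields $\dot\varepsilon<0$ and $\dot{\tilde\gamma}\ge0$. Since $w$ is bounded, $\tilde\gamma$ has a finite limit $\gamma_\infty>0$. Next,
$$\dot\rho=\rho^{L+1-\alpha}e^{-\tilde\gamma\rho^L}\langle w,g\rangle,$$
and $\langle w,g\rangle$ stays between two positive constants. Hence $\rho\to\infty$ and $dt/d\rho=\exp((\gamma_\infty+o(1))\rho^L)$. Integration gives $\log t\sim\gamma_\infty\rho^L\sim\log(1/\mathcal L)$. Finally, $\phi(\theta)\sim\rho$ and $\gamma(\theta)=q_{\min}(w)/\phi(w)^L\to\gamma_\infty$. ∎

## Appendix B. Verification for Table 1

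We use standard facts on spectral functions; see [LS01] and its references, applied to the symmetric dilations of the weight matrices. Let $\psi$ be even. If $\psi$ is $C^1$ or $C^2$, so is $\sum_j\psi(\sigma_j)$. If $\psi$ is convex on $[-t,t]$, this sum is convex on $\{|\theta|\le t\}$. Since $\sum_j\sigma_j^2=|\theta|^2$, a lower bound for $\psi''$ on $[-t,t]$ is a lower bound for the Hessian on that ball. All the functions in Table 1 are definable.

**Rigidity.** The norm $\phi=\|\cdot\|_p$ has a strictly convex ball and dual $\|\cdot\|_{p/(p-1)}$. Let $\xi,v$ be as in Definition 3.3.

If $p\le2$, then $\phi_*$ is $C^2$ off the origin and $\dot v=\nabla^2\phi_*(\xi)\dot\xi$. The Hessian is positive semidefinite, so $\langle\dot\xi,\dot v\rangle=0$ forces $\dot v=0$.

If $p\ge2$, then $\phi$ is $C^2$ off the origin. The vector $\zeta=\xi/\phi_*(\xi)=\nabla\phi(v)$ is orthogonal to $\dot v$. Hence $\langle\dot\zeta,\dot v\rangle=0$, which forces $\dot\zeta=\nabla^2\phi(v)\dot v=0$. So $v=J(\zeta)$ is constant.

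**Row 1.** Here $\Psi$ is a multiple of the dual norm, and the left side of (E) vanishes. For $p\ge2$, (C) holds with $\nu^\alpha=R$.

For $p<2$ we use distributional Hessians off the origin. With $\phi=\|\cdot\|_p$, the facts above give $\nabla^2\phi^p\succeq c|\theta|^{p-2}I$. Therefore
$$\nabla^2\phi^\alpha=\alpha\phi^{\alpha-2}\big(\phi\nabla^2\phi+(\alpha-1)\nabla\phi\nabla\phi^\top\big)\succeq c'\phi^{\alpha-p}\,\nabla^2\phi^p\succeq c''|\theta|^{\alpha-2}I .$$
So (C) holds with $\nu$ a small multiple of $|\cdot|$.

**Rows 2 and 3.** Here $R=\sum_j\psi(\sigma_j)$ with $\psi''>0$. Differentiating along rays gives
$$Q(z)=\sum_j\big(\sigma_j\psi'(\sigma_j)-\psi(\sigma_j)\big),\qquad\langle\theta,\nabla^2R\,\theta\rangle=\sum_j\sigma_j^2\psi''(\sigma_j).$$
In row 2,
$$p(x\psi'-\psi)-x^2\psi''=p\psi-x\psi'=(p/2-1)\lambda x^2 .$$
In row 3, with $S=x^2+\lambda$,
$$p(x\psi'-\psi)-x^2\psi''=-\lambda S^{p/2-2}\big((3-p)x^2+\lambda\big),\qquad p\psi-x\psi'=\lambda S^{p/2-1},$$
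and both expressions are bounded. In both rows, (E) follows. After subtracting a large constant from $R$, we also have $Q>0$ and (3). Since $Q\sim(1-1/p)\|\theta\|_p^p$, the function $\Psi$ is Lipschitz.

In row 2, (C) holds with $\nu^p=\frac1p\|\cdot\|_p^p$. In row 3 it holds with a small multiple of $|\cdot|$, because $\psi''\ge(p-1)S^{p/2-1}$.

**Row 4.** Here $\Psi=\log(\sqrt\lambda\sum_j\cosh z_j)$ is a log-sum-exp function, so it is convex and Lipschitz.

Finally, $\nabla^2R\succeq c(1+|\theta|)^{-1}I$ in rows 2–4, and in row 1 when $p,\alpha\le2$. This gives the condition on $\nabla Q$ in Theorem 4.5(b).

## Appendix C. Proofs of Theorems 4.2 and 4.3

Let $\phi$ be a rigid horizon, and put $\mu=q_{\min}\circ J$. This function is continuous and $0$-homogeneous off the origin. The point $J(\zeta)$ is the only maximizer of $\langle\zeta,\cdot\rangle$ on the unit ball. Definition 2.4 and compactness therefore give
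$$\hat\theta-J(z)\to0\quad\text{and}\quad\gamma(\theta)-\mu(z)\to0\qquad(|z|\to\infty).\tag{5}$$

### C.1 The horizon flow

A *horizon flow* is a Lipschitz curve $\xi$ in $\mathbb R^n\setminus\{0\}$ with $\dot\xi\in G(J(\xi))$ a.e. The curve $J(\xi)$ is not known to be an arc, so the chain rule does not apply directly. We use a classical Baire category argument instead; compare [S37].

**Lemma C.1.** Along a horizon flow, $\mu(\xi)$ is nondecreasing and $\frac d{d\tau}\phi_*(\xi_\tau)=L\mu(\xi_\tau)$. If the flow is defined on $[0,\infty)$ and $\mu(\xi)$ is a positive constant, then $J(\xi_0)$ is a KKT direction.

*Proof.* Put $v=J(\xi)$ and $m=q_{\min}(v)$. The derivative of $\phi_*(\xi)$ is $\langle v,\dot\xi\rangle=Lm$, by Euler's identity.

By cell decomposition, $\mathbb R^n\setminus\{0\}$ is a countable union of compact sets on each of which $J$ is Lipschitz. We work in the interior of the time interval. By Baire's theorem, every nonempty relatively closed set $F$ of times meets an open interval $I$ such that $v$ is Lipschitz on $F\cap I$.

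*Monotonicity.* Let $F$ be the set of times that have no neighborhood on which $m$ is nondecreasing. Suppose $F\neq\emptyset$, and choose $I$ as above. By continuity, $m$ is nondecreasing on the closure of each component of $I\setminus F$.

Let $a<b$ lie in $F\cap I$. Restrict $v$ and $m$ to $F\cap[a,b]$, and interpolate affinely across the gaps. This gives Lipschitz functions $\bar v$ and $\bar m$, with $\bar m'\ge0$ in the gaps. At almost every point of $F\cap[a,b]$, derivatives can be computed along $F$. There, Lemma 2.2(a) and monotonicity of $J$ give
$$\bar m'=(q_{\min}\circ\bar v)'=\langle\dot\xi,\bar v'\rangle\ge0 .$$
Hence $m(a)\le m(b)$. So $m$ is nondecreasing on all of $I$, which contradicts $F\cap I\ne\emptyset$.

*Constant margin.* Now let $m$ be a positive constant, and let $F$ be the set of times near which $v$ is not constant. Suppose $F\ne\emptyset$, and choose $I$ as before. The curve $v$ is constant on the closure of each component of $I\setminus F$, so it is Lipschitz on $I$. Lemma 2.2(a) gives $\langle\dot\xi,\dot v\rangle=0$ a.e. on $I$. By rigidity $v$ is constant on $I$, a contradiction.

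Thus $v\equiv v_0$ and $(\xi_\tau-\xi_0)/\tau\in G(v_0)$. Let $g\in G(v_0)$ be a cluster point of $\xi_\tau/\tau$ as $\tau\to\infty$. From $\langle\xi_\tau,v_0\rangle=\phi_*(\xi_\tau)$ we obtain $\langle g,v_0\rangle=\phi_*(g)$. ∎

**Lemma C.2.** If the $q_i$ are definable, the set $V$ of margins of KKT directions is finite.

*Proof.* The KKT directions form a definable set. Let $v$ be a definable path in this set. The vector $g$ of Definition 2.5 is normal to the unit ball at $v_\tau$, so $\langle g,\dot v_\tau\rangle=0$ wherever $v$ is differentiable. By Lemma 2.2(a), $q_{\min}$ is constant along the path. It is therefore constant on each of the finitely many components. ∎

### C.2 Rescaling the trajectories

Fix $\gamma_0,\eta_0>0$, and put $a(\theta)=\mathcal L(\theta)\phi(\theta)^{L-1}$. By (5), we can choose $r_1\ge1$ so that $\theta\neq0$ and $\eta_0a(\theta)\le1$ on the closure of
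$$U=\{z:\ \phi_*(z)>r_1,\ \mu(z)>\gamma_0/4\}.$$

A *run* is a solution of (1), or of (2) with $\eta\le\eta_0$, that starts in $U$ and is stopped at its first time or iterate outside $U$. We parametrize runs by a clock $s$. For the flow, $ds=a(\theta_t)\,dt$. For descent, step $k$ lasts $\eta a(\theta_k)\le1$, and we interpolate $z$ linearly.

Let $S$ be the total duration. If the run is never stopped, then $S=\infty$. Indeed, otherwise $z$ would converge in $\overline U$, and $a$ would have a positive limit. So $S<\infty$ implies $z(S)\notin U$.

All runs have a common Lipschitz constant and satisfy
$$z(s)=z(0)+\int_0^sg+M(s).$$
Here $g(s)\in\sum_i\pi_i(\theta)\,\partial^\circ q_i(\hat\theta)$, with $\theta$ evaluated at a time in $[s-1,s]$. In the deterministic cases $M=0$.

In the stochastic case, $M$ interpolates a martingale. Each increment is bounded by a constant times the duration of its step, and these durations are predictable and at most $1$. Doob's inequality gives $\mathbb E\sup_{s\le \min(T,S)}|M(s)|^2\le C(T+1)$. Write $r=\phi_*(z(0))$, and call a run *good* if
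$$|M(s)|\le(r+s)^{3/4}\quad\text{for all } s .$$
Markov's inequality on the blocks $2^jr\le r+s\le2^{j+1}r$ gives
$$\mathbb P(\text{not good})\le\sum_{j\ge0}\frac{C\,2^{j+1}r}{(2^jr)^{3/2}}=O(r^{-1/2}).\tag{6}$$

**Lemma C.3.** Let $z^k$ be good runs of durations $S_k$, and let $s_k<S_k$. Suppose that $\Lambda_k=\phi_*(z^k(s_k))\to\infty$ and $\mu(z^k(s_k))\ge\gamma_0/2$. In the stochastic case, suppose also that $\phi_*(z^k(0))+s_k=O(\Lambda_k)$. Then, along a subsequence, $(S_k-s_k)/\Lambda_k\to\infty$ and the curves
$$\xi^k_\tau=z^k(s_k+\Lambda_k\tau)/\Lambda_k$$
converge locally uniformly to a horizon flow on $[0,\infty)$.

*Proof.* Extend each run as a constant after $S_k$. By Arzelà–Ascoli we may assume that $\xi^k\to\xi$ locally uniformly and that $(S_k-s_k)/\Lambda_k\to T\in[0,\infty]$. Then $\phi_*(\xi_0)=1$ and $\mu(\xi_0)\ge\gamma_0/2$. Let $T'$ be the smaller of $T$ and the first zero of $\xi$, if there is one.

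Put $g^k(\tau)=g(s_k+\Lambda_k\tau)$ for the $k$th run. For $\tau<T'$, (5) and Lemma 2.2(b) give $\operatorname{dist}(g^k(\tau),G(J(\xi_\tau)))\to0$. The rescaled noise is $O(\Lambda_k^{-1/4})$ on bounded intervals. Hence $g^k\to\dot\xi$ weakly in $L^2$ on compact subintervals of $[0,T')$. The sets $G(J(\xi_\tau))$ are closed and convex, so Mazur's lemma shows that $\xi$ is a horizon flow on $[0,T')$.

By Lemma C.1, $\mu(\xi)\ge\gamma_0/2$ and $\phi_*(\xi)\ge1$ on that interval. Thus $T'=T$. If $T<\infty$, then $z^k(S_k)/\Lambda_k\to\xi_T$. This gives $z^k(S_k)\in U$ for large $k$, which is impossible. ∎

*Proof of Theorem 4.2.* By Theorem 4.1 and (5), $|z|\to\infty$ and $\mu(z)\to\gamma_\infty>0$. Take $\gamma_0=\gamma_\infty$. Restarted late enough, the flow is a run with $S=\infty$.

Let $\hat\theta(s_k)\to v$ with $s_k\to\infty$. Lemma C.3 gives a horizon flow $\xi$, and $J(\xi_0)=v$ by (5). Since $\mu(z(s))$ converges, $\mu(\xi)$ is a positive constant. By Lemma C.1, $v$ is a KKT direction. ∎

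### C.3 Persistence of the margin

*Proof of Theorem 4.3.* Let $\kappa=\min\{1/3,L\gamma_0/6\}$. We claim that every good run with $\gamma(\theta_0)\ge\gamma_0$ and $r$ large enough satisfies
$$\mu(z(s))>\gamma_0/2\quad\text{and}\quad\phi_*(z(s))>\kappa(r+s)\tag{7}$$
for its whole duration.

If not, there are such runs $z^k$ with starting levels $r^k\to\infty$ and first violation times $s_k'$. By (5), $\liminf\mu(z^k(0))\ge\gamma_0$. After passing to a subsequence, one of two cases holds for all $k$. In each case we choose $s_k<s_k'$. Since (7) holds at $s_k$, Lemma C.3 gives a limit $\xi$. Put $\tau_k=(s_k'-s_k)/\Lambda_k$.

*Case 1: $\mu(z^k(s_k'))=\gamma_0/2$.* By Lemma C.2, choose $c\in(\gamma_0/2,\gamma_0)\setminus V$. Let $s_k$ be the last time before $s_k'$ at which $\mu=c$. Lemma C.1 gives $\mu(\xi)\ge c$, so $\tau_k\to\infty$. But $\mu(\xi^k)\le c$ on $[0,\tau_k]$. Hence $\mu(\xi)\equiv c$, and Lemma C.1 gives $c\in V$, a contradiction.

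*Case 2: $\phi_*(z^k(s_k'))=\kappa(r^k+s_k')$.* Let $s_k$ be the last earlier time at which $\phi_*(z^k(s))=2\kappa(r^k+s)$. Then $\phi_*(\xi^k_\tau)\le1+2\kappa\tau$ on $[0,\tau_k]$. Lemma C.1 gives $\phi_*(\xi_\tau)\ge1+3\kappa\tau$, so $\tau_k\to0$. But $\phi_*(\xi^k_0)=1$ and $\phi_*(\xi^k_{\tau_k})=\frac12+\kappa\tau_k$. This contradicts the common Lipschitz bound and proves the claim.

If also $\kappa r>r_1$, then (7) keeps the run in $U$. Thus $S=\infty$, $|z|\to\infty$, and Lemma C.3 applies along every sequence $s_k\to\infty$.

Suppose that $\mu(z(s))$ does not converge. Choose $c'<c$ strictly between its lower and upper limits, with $c\notin V$. There are arbitrarily late passages from $c$ down to $c'$. The argument of Case 1, with $c'$ in place of $\gamma_0/2$, excludes them. So the margin converges to a positive limit.

The last paragraph of the proof of Theorem 4.2 now gives (★). Deterministic runs are always good. In the stochastic case, enlarge $r_0$ until the bound (6) is at most $\delta$. ∎

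*Proof of Corollary 4.4.* By Lemma 3.2(a), $\gamma\ge\tilde\gamma$ wherever $\tilde\gamma>0$. Take $r_0$ from Theorem 4.3 for $\gamma_0=\tilde\gamma(\theta_0)/2$ and $\eta_0=1$. We may assume $|\theta_0|<r_0$.

Suppose that (★) fails for trajectories with step sizes $\eta_j\to0$. Interpolate their dual iterates linearly at the times $k\eta_j$, and stop when $|\theta|=r_0+1$. A subsequence converges locally uniformly. The right side of (1) is locally bounded, with closed graph and convex values. As in Lemma C.3, the limit therefore solves (1) while $|\theta|<r_0+1$. Its primal curve is an arc because $\nabla Q$ is locally Lipschitz.

By the proof of Theorem 4.1, the limit reaches $|\theta|>r_0$ in finite time, with $\gamma\ge2\gamma_0$. For large $j$, some iterate then satisfies the hypothesis of Theorem 4.3, a contradiction. ∎

## Appendix D. Proof of Theorem 4.5

An *approximate flow* is a pair of arcs $(\theta_s,z_s)_{s\ge0}$ with $|z_s|\to\infty$, $\liminf q_{\min}(w_s)>0$ and, almost everywhere,
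$$\dot z=g+e,\qquad g\in\tilde G(z),\qquad|e|\,(1+|\dot w|)=o(\varepsilon\beta)\quad(s\to\infty).\tag{8}$$

In case (a), Theorem 4.1 and the time change $ds=\mathcal L\rho^{L-1}dt$ give (8) with $e=0$.

In case (b), write $\tilde G(z)=\{g(z)\}$. Then $z_{k+1}=z_k+a_kg(z_k)$, where $a_k=\eta\mathcal L(\theta_k)\rho_k^{L-1}\le e^{-c\rho_k^L}$ for large $k$. Traverse each segment with velocity $g(z_k)$. For large $z$, the maps $\rho$, $w$ and $g$ have local Lipschitz constants bounded by a power of $\rho$. They therefore vary by $O(e^{-c\rho_k^L/2})$ along the segment as long as $\rho\in[\rho_k/2,2\rho_k]$, and hence along the whole segment. As $|\dot w|$ is bounded by a power of $\rho$, we obtain (8).

In both cases the clock is unbounded, since $z$ diverges at bounded speed. It remains to prove that the direction of an approximate flow converges to a KKT direction. Define the *length* of a curve $z$ as $\int\sqrt{\beta\langle\dot z,\dot w\rangle}$. Below, "finite length" refers to a tail of the curve.

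**Lemma D.1.** (i) Every definable curve $z$ that tends to infinity has finite length.

(ii) If a pair of arcs tends to infinity with finite length, then $\hat\theta$ converges.

*Proof.* For the hyperbolic entropy, $\beta=1$. Put $\omega_j^\pm=e^{\pm z_j}/\sum_l2\cosh z_l$. These numbers sum to one, $w_j=\omega_j^+-\omega_j^-$, and
$$\langle\dot z,\dot w\rangle=\sum_{j,\pm}\frac{(\dot\omega_j^\pm)^2}{\omega_j^\pm}=4\Big|\frac d{ds}\sqrt\omega\Big|^2.$$
So length is twice the Euclidean length of the bounded curve $\sqrt\omega$, and both claims follow. From now on let $\alpha>1$.

(i) Parametrize a tail by $t=|z|$, and write $z=t\zeta$. We have $\beta^{-1}=(\alpha-1)\Psi\asymp t$ and $|\theta|\asymp\rho$. By the Fenchel–Young identity and (E),
$$\Delta:=\langle z,w\rangle-\Psi=\frac{\alpha R-\langle\theta,z\rangle}{(\alpha-1)\rho}=O(t^{1-c'})$$
for some $c'>0$. The definable function $\Delta'=\langle z,w'\rangle$ is eventually monotone and of constant sign. Comparing it with its average over $[t/2,t]$ or $[t,2t]$ gives $\Delta'=O(t^{-c'})$. Hence
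$$\frac{\langle z',w'\rangle}t=\langle\zeta',w'\rangle+\frac{\Delta'}{t^2}\le|\zeta'||w'|+O(t^{-2-c'}).$$
The square root is at most $|\zeta'|+|w'|+O(t^{-1-c'/2})$. This is integrable, because $\zeta$ and $w$ are bounded and definable.

(ii) Write $D_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle$. Let $z$ and $z_1$ be nearby points of large norm, with normalizations $w$ and $w_1=\theta_1/\rho_1$. Put $z_2=\nabla R(\rho_1w)$. As a function of $\Psi$, the value $Q$ is convex with derivative $\rho$. Together with convexity of $\Psi$, this gives
$$Q(z_2)-Q(z_1)\ge\rho_1\big(\Psi(z_2)-\Psi(z_1)\big)\ge\rho_1\big(\Psi(z)+\langle w,z_2-z\rangle-\Psi(z_1)\big).$$
By the Fenchel–Young identity,
$$D_R(\rho_1w,\rho_1w_1)=\rho_1\langle z_2-z_1,w\rangle-Q(z_2)+Q(z_1)\le\rho_1D_\Psi(z_1,z)\le\rho_1\langle z_1-z,w_1-w\rangle .$$
By (C), the left side is at least $\rho_1^\alpha D_{\nu^\alpha}(w,w_1)$. Take $z=z_s$ and $z_1=z_{s+h}$, divide by $h^2$, and let $h\to0$. For a.e. large $s$,
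$$\beta\langle\dot z,\dot w\rangle\ge\tfrac12\langle\dot w,\nabla^2\nu^\alpha(w)\dot w\rangle\ge c\,\langle\dot w,\nabla^2\nu(w)\dot w\rangle\ge c'\,|\nabla^2\nu(w)\dot w|^2 .$$
The constants are uniform because $\phi(w)\to1$. So $\nabla\nu(w)$ has finite Euclidean length and converges. The ball of $\nu$ is strictly convex, so $w/\nu(w)=\nabla\nu_*(\nabla\nu(w))$ converges too. ∎

**Lemma D.2.** Every approximate flow has finite length.

*Proof.* **Step 1: an energy.** For large $s$, Euler's identity bounds $\langle w,\dot z\rangle$ below by a positive constant. By (4) and (8), for some $c\in(0,1]$,
$$-\dot\varepsilon\ge c\,\varepsilon\beta\ge|\langle e,\dot w\rangle|,\qquad\text{so}\qquad\frac d{ds}(\tilde\gamma-\varepsilon)\ge\langle\dot z,\dot w\rangle\ge0 .$$
Let $\gamma_\infty$ be the limit of $\tilde\gamma-\varepsilon$, and consider the definable function $E(z)=\gamma_\infty-\tilde\gamma+2\varepsilon$. Along a tail of the trajectory,
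$$E\ge\varepsilon,\qquad E\to0,\qquad-\dot E\ge\langle\dot z,\dot w\rangle+c\,\varepsilon\beta.\tag{9}$$

**Step 2: a semidefinite metric.** Split $\{z:\theta\ne0\}$ into finitely many cells on which $w$ is $C^2$. Let $T_z$ be the tangent space of the cell through $z$, and put $A_z(d,d')=\langle d,Dw(z)d'\rangle$ for $d,d'\in T_z$.

In a chart of the cell, $\partial_j\Psi=\langle w,\partial_jz\rangle$. Equality of mixed partial derivatives shows that $A_z$ is symmetric. It is positive semidefinite because $\nabla\Psi$ is monotone.

Only countably many times are isolated among the times spent in a given cell. So, for a.e. $s$, we have $\dot z\in T_z$ and $\langle\dot z,\dot w\rangle=A_z(\dot z,\dot z)$. Define
$$N(z,d)=\sqrt{A_z(d,d)/\beta+\varepsilon},\qquad\mathcal D=\big\{(z,d):\ d\in T_z,\ E(z)\ge\varepsilon,\ \operatorname{dist}(d,\tilde G(z))\le\sqrt\varepsilon\big\}.$$
Both are definable. For a.e. large $s$, the pair $(z,\dot z)$ lies in $\mathcal D$, and (9) gives
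$$-\dot E\ge c\,\beta N(z,\dot z)^2\ge c\,N(z,\dot z)\sqrt{\beta\langle\dot z,\dot w\rangle}.\tag{10}$$

**Step 3: the least slope on a level.** Let $\chi(\tau)=\inf\{N(z,d):(z,d)\in\mathcal D,\ E(z)=\tau\}$. The levels attained on $\mathcal D$ form a definable set of positive numbers that accumulates at $0$. This set therefore contains an interval $(0,\tau_0)$. Choose definably $(z(\tau),d(\tau))\in\mathcal D$ with
$$E(z(\tau))=\tau,\qquad N(z(\tau),d(\tau))\le\max\{2\chi(\tau),\tau\}.$$
After shrinking $\tau_0$, the curve $z(\tau)$ is $C^1$ and lies in one cell. It tends to infinity as $\tau\to0$, since $\varepsilon\le\tau$.

Apply (4) along this curve, with the element of $\tilde G(z)$ nearest to $d$. Then apply Cauchy–Schwarz to $\langle d,w'\rangle=A_z(d,z')$. For a.e. $\tau$,
$$\begin{aligned}1=E'&\le|A_z(d,z')|+\sqrt\varepsilon\,|w'|+(2+\log K)|\varepsilon'|\\&\le N(z,d)\Big(\sqrt{\beta\langle z',w'\rangle}+|w'|+2(2+\log K)\,|(\sqrt\varepsilon)'|\Big).\end{aligned}$$
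The bracket is integrable near $0$, by Lemma D.1(i) and because $w$ and $\sqrt\varepsilon$ are bounded and definable. Hence $\int_0d\tau/\max\{2\chi,\tau\}<\infty$.

By definability, either $2\chi\le\tau$ for all small $\tau$, or $2\chi>\tau$ for all small $\tau$. The first alternative would make the integral diverge. So $\chi>0$ near $0$ and $\int_0d\tau/\chi<\infty$.

**Step 4.** By (10), for large $s_0$,
$$\int_{s_0}^\infty\sqrt{\beta\langle\dot z,\dot w\rangle}\,ds\le\frac1c\int_{s_0}^\infty\frac{-\dot E}{\chi(E)}\,ds=\frac1c\int_0^{E(z_{s_0})}\frac{d\tau}{\chi(\tau)}<\infty.\qquad∎$$

*Proof of Theorem 4.5.* By Lemmas D.1 and D.2, $\hat\theta_s$ converges to some $v$. Then $w_s\to v$ and $q_{\min}(v)>0$. Lemma 2.2(b) and (8) give $\operatorname{dist}(\dot z_s,G(v))\to0$. So $z_s/s$ has a cluster point $g\in G(v)$, and $g\ne0$ by Euler's identity. Passing to the limit in Definition 2.4 gives $\langle g,v\rangle=\phi_*(g)$. ∎

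## Appendix E. Proofs of Propositions 5.1 and 5.2

We identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product.

*Proof of Proposition 5.1.* In $\mathbb C^2$, take the symmetric moment curve $u_s=(e^{is},e^{3is})$ and put $\zeta_s=\frac18(9e^{is},-e^{3is})$. Then
$$1-\langle\zeta_s,u_{s+h}\rangle=\tfrac12(1-\cos h)^2(2+\cos h).$$
For small $\delta>0$, this is at least $\delta|u_s-u_{s+h}|^4$ and at least $\delta|\zeta_s-\zeta_{s+h}|^4$. Define
$$B_1=\Big\{x:\max_s\big(\langle\zeta_s,x\rangle+\delta|x-u_s|^4\big)\le1\Big\},\qquad B_2=\Big\{x:\max_s\big(\langle u_s,x\rangle+\delta|x-\zeta_s|^4\big)\le1\Big\}.$$
These sets are compact, strictly convex, symmetric and semialgebraic. For small $\delta$ they contain $0$ in their interiors. Also, $B_1$ contains every $u_s$ and $B_2$ contains every $\zeta_s$.

Let $\phi_1$ be the gauge of $B_1$ and $\phi_2$ the support function of $B_2$. Then $\phi_1^2$ is strictly convex and $\phi_2^2$ is differentiable. For $j=1,2$ we have $\phi_j(u_s)=1$ and $\zeta_s\in\partial\phi_j(u_s)$. Form the proximal average [BGLW08]
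$$R(\theta)=\min_x\ \tfrac14\phi_1(x)^2+\tfrac14\phi_2(2\theta-x)^2+\tfrac12|x-\theta|^2 .$$
The minimized expression is jointly strictly convex, and it is differentiable in $\theta$. So $R$ is strictly convex and differentiable. It is also even, semialgebraic and $2$-homogeneous, and thus equals $\frac12\phi^2$ for a norm $\phi$. At $\theta=u_s$ the minimizer is $x=u_s$. This gives $\phi(u_s)=1$ and $\nabla R(u_s)=\zeta_s$.

Now let
$$f(\theta)=\tfrac14\big(9|\theta_1|^4-|\theta_2|^4\big)+3\operatorname{Im}\big(\theta_1^3\,\overline{\theta_2}\big).$$
It is invariant under $(\theta_1,\theta_2)\mapsto(e^{is}\theta_1,e^{3is}\theta_2)$, with $f(u_0)=2$ and $\nabla f(u_0)=(9+9i,-1-3i)$. Hence $f(u_s)=2$ and $\nabla f(u_s)=8(\zeta_s+\dot\zeta_s)$.

Along $\theta=e^su_s$ we have $z=e^s\zeta_s$ and $-\nabla\mathcal L=8e^{2s-2e^{4s}}\dot z$. The factor is positive and bounded, so a time change turns this curve into a mirror flow on $[0,\infty)$. A KKT direction at $u_s$ would require $\nabla f(u_s)$ to be parallel to $\zeta_s$. This fails, because $\dot\zeta_s$ is nonzero and orthogonal to $\zeta_s$. ∎

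*Proof of Proposition 5.2.* Take $\lambda=1$, so that $\theta_j=\sinh z_j$ for the coordinates $j=0,\dots,4$. We prescribe a spiral, in the spirit of the nonconvergence example in [LL20], and then construct $f$ along it. For $s\ge s_0$ with $s_0$ large, let $u=\log s$ and $c=(1+1/u)e^{3iu}$. Set
$$\theta_0=e^s,\qquad\theta_1=e^{s+\operatorname{Re}c},\qquad\theta_2=e^{s+\operatorname{Im}c},\qquad z_3+iz_4=\tfrac s2e^{3iu}.$$
Then $\dot z_j=1+O(1/s)$ for $j\le2$, and $\dot z_3+i\dot z_4=\frac{1+3i}2e^{3iu}$.

*The prescribed gradient.* Let $\ell(\theta)=\theta_0+\theta_1+\theta_2$ and $x=\theta/\ell(\theta)$. We have $\dot x=O(1/s)$ and $\ell(\dot x)=0$. The last two coordinates of $x$ and $\dot x$ are $O(e^{-s/2})$. Hence $\langle\dot z,x\rangle=1+O(1/s)$ and $\langle\dot z,\dot x\rangle=O(s^{-2})$. Define
$$m(s)=\exp\Big(-\int_s^\infty\frac{\langle\dot z,\dot x\rangle}{\langle\dot z,x\rangle}\Big),\qquad g=\frac{m\,\dot z}{\langle\dot z,x\rangle}=\dot z+O(1/s).$$
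Then $\langle g,x\rangle=m$ and $\langle g,\dot x\rangle=\dot m$, so $\langle\dot g,x\rangle=0$.

Let $X$ be the compact closure of the curve $x$. Put $P(\theta)=\log(\theta_1/\theta_0)+i\log(\theta_2/\theta_0)$, so that $P(x)=c$. The function
$$f_0(\theta)=\ell(\theta)+\Big\langle\frac{1+3i}2\,\frac{P(\theta)}{|P(\theta)|},\ \theta_3+i\theta_4\Big\rangle$$
is $1$-homogeneous and smooth near $X$. The difference $d=g-\nabla f_0(x)$ is $O(e^{-u})$. It satisfies $\langle\dot d,x\rangle=0$, because $\nabla^2f_0(x)x=0$. At the limit points of the curve, set $d=0$ and $u=\infty$. Since $|P|=1+1/u$, the field $d$ is continuous on $X$.

*Extension.* By Whitney's theorem [W34], there is $F\in C^1(\mathbb R^5)$ with $F(x)=\langle d,x\rangle$ and $\nabla F(x)=d$ on $X$, provided that $\langle d'-d,x'\rangle=o(|x'-x|)$ uniformly for $x,x'\in X$. This expression vanishes for two limit points. Two cases remain.

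- If $|u-u'|\le1$, it equals $\int_s^{s'}\langle d(r)-d(s),\dot x(r)\rangle\,dr$. This is $o(|u-u'|)$, because $d$ is uniformly continuous in $u$. Moreover $|u-u'|\le C|x-x'|$, because $P/|P|=e^{3iu}$ is Lipschitz on $X$.
- If $|u-u'|>1$, let $u_-=\min\{u,u'\}$. The expression is $O(e^{-u_-})$, while $|x-x'|\ge C^{-1}u_-^{-2}$ because $|P|$ is Lipschitz on $X$.

So $F$ exists. Let $f_1$ be $f_0+\ell(\theta)F(\theta/\ell(\theta))$, multiplied by a smooth $0$-homogeneous cutoff that equals $1$ near $X$ and is supported in a small conic neighborhood of $X$. Along the curve, $f_1>0$ and $\nabla f_1=g$.

The model $f=f_1^2$ is $2$-homogeneous and $C^1$. Along the curve, $-\nabla\mathcal L=2f_1e^{-f_1^2}g$ is a bounded positive multiple of $\dot z$. After a time change, the curve is a mirror flow on $[0,\infty)$ with $\mathcal L<1$.

*Failure of the KKT conditions.* Every limit direction $v$ has $v_0,v_1,v_2>0$, $v_3=v_4=0$ and $\|v\|_1=1$. For some angle $\varphi$, its gradient is $\nabla f(v)=(2,2,2,(1+3i)e^{i\varphi})$. Therefore
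$$\langle\nabla f(v),v\rangle=2<\sqrt5\le\|\nabla f(v)\|_\infty,$$
and $v$ is not a KKT direction. ∎
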